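# The Limits of Double Robustness for Ratio-based Conditional Average Treatment Effects with Count Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrast regression of Yadlowsky et al. estimates a log-linear ratio of event rates with error of order $n^{-1/2}+\epsilon_\mu\epsilon_\pi$, where $\epsilon_\mu$ and $\epsilon_\pi$ are the $L_2$ errors of working models for the baseline rate and the propensity score. We determine how far this can be improved for Poisson counts. We assume strict overlap, rates bounded above and below, and a covariate density bounded below on a cube, but no smoothness of either nuisance function. The minimax rate is $n^{-1/2}+\min\{\epsilon_\mu\epsilon_\pi,\log\log n/\log n\}$. Thus the product condition for root-$n$ estimation is necessary, yet uniform consistency is possible when both working models are wrong. If their log and logit errors are bounded by fixed constants $\eta$ and $\gamma$, the minimax sup-norm risk for the log ratio is asymptotic to
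$$\frac{2\gamma}{\pi}\arcsin(\tanh\eta)\,\frac{\log\log n}{\log n}.$$
For a constant ratio, we also find the exact risk when these bounds shrink polynomially and their product dominates $n^{-1/2}$, apart from boundary cases. Finally, we find the optimal size of honest confidence sets that adapt to the accuracy of the outcome model.

## 1 Introduction

When an outcome counts recurrent events, the effect of a treatment is usually reported as a ratio of rates. Yadlowsky, Pellegrini, Lionetto, Braune and Tian (2019) studied the ratio-based conditional average treatment effect (CATE)
$$D(z)=\frac{E(Y^{(1)}\mid Z=z)}{E(Y^{(0)}\mid Z=z)}=\exp(\delta^\top\tilde z),\qquad \tilde z=(1,z^\top)^\top .$$
Their contrast regression uses weights that are optimal for Poisson counts. It is consistent when one of two working models is correct, and root-$n$ consistent when both have error $o(n^{-1/4})$.

Its validity relies only on the conditional mean of the count. Under the Poisson law, the higher moments also carry information about the part of the baseline rate that the working model has missed. In this work we determine what that information is worth when only bounds on the errors of the working models are known.

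### 1.1 A motivating example

Suppose that a drug has no effect. Half of the patients have relapse rate $3/2$ and are treated with probability $3/4$. The others have rate $1/2$ and are treated with probability $1/4$. The working models miss this distinction and use rate $1$ and propensity $1/2$ for everyone. An intercept-only contrast regression then converges to the ratio $5/3$.

Now replace the count $Y$ by $(Y)_k=Y(Y-1)\cdots(Y-k+1)$. For Poisson counts, a treatment effect $D$ multiplies its mean by $D^k$. Confounding multiplies it by $(3^{k+1}+1)/(3^k+3)$, which stays below 3. Taking a $k$th root therefore removes the confounding as $k$ grows, although the variance grows roughly like $k!$. This suggests three questions.

1. Can higher moments weaken the $n^{-1/4}$ requirement?
2. What is the smallest possible error when both working models are poor?
3. Can the counts certify that a confidence set is valid?

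Under Assumptions 1 and 2 below, Theorem 1 answers the first question in the negative. Theorems 2 and 3 answer the second with exact constants, and Theorem 4 answers the third.

### 1.2 Related Approaches

Contrast regression builds on Robins and Rotnitzky (2001) and Chernozhukov et al. (2018). Gao and Hastie (2021) give a related estimator for exponential families.

Our lower bounds use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). The closest results are those of Jin and Syrgkanis (2025) for average effects and other linear functionals, and of Jin, Mackey and Syrgkanis (2025) for the partially linear model with a binary treatment. They show that first-order debiasing is rate-optimal. Gu et al. (2026) and Hu and Simchi-Levi (2026) separate approximation error from stochastic error, and find that the product of approximation errors remains unavoidable.

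These bounds do not apply once outcomes are known to be Poisson. A mixture of Bernoulli laws is Bernoulli, whereas a nondegenerate mixture of Poisson laws is overdispersed. Indeed, Theorem 1 shows that the product lower bound is false for Poisson counts when the errors are large.

Using extreme outcomes to overcome selection is an established idea; see D'Haultfœuille and Maurel (2013) and, for bounded hidden bias, Howard and Pimentel (2021). Our proofs borrow three further ideas:

- priors on very fine partitions, from Robins and Ritov (1997);
- the duality between polynomial estimators and moment matching, from Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016), which Ali (2026) applies to a different Poisson mixture problem;
- the localization of weighted polynomials, from Mhaskar and Saff (1985).

The $n^{-1/4}$ term in Theorem 4 parallels the theory of honest confidence balls of Li (1989) and Robins and van der Vaart (2006).

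## 2 Method

We observe $n$ independent copies of $(Z,R,Y)$, where $R\in\{0,1\}$ is the treatment. Let $\mu_r(z)=E(Y\mid Z=z,R=r)$ and $\pi_r(z)=P(R=r\mid Z=z)$. Under unconfoundedness, $D=\mu_1/\mu_0$. Without a subscript, $\pi$ denotes the usual constant.

The working models $\bar\mu$ and $\bar\pi_1=1-\bar\pi_0$ are given measurable functions. They may depend on $n$, for example through fitting on an independent sample. Their errors are
$$h=\log(\mu_0/\bar\mu),\qquad g=\operatorname{logit}\pi_1-\operatorname{logit}\bar\pi_1 .$$

**Assumption 1.** For some $c_0>0$:

- (a) $Z$ has a fixed density on $[0,1]^d$ that is at least $c_0$.
- (b) $D(z)=\exp(\delta^\top\tilde z)$, where $\delta$ lies in a compact convex set $\Omega$ with $0$ in its interior.
- (c) $c_0\le\bar\mu\le1/c_0$ and $c_0\le\bar\pi_1\le1-c_0$.
- (d) $|h|\le\eta$ and $|g|\le\gamma$.

**Assumption 2.** Given $(Z,R)$, $Y$ is Poisson with mean $\mu_R(Z)$.

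For $\epsilon_\mu\in[0,\eta]$ and $\epsilon_\pi\in[0,\gamma]$, let $\mathcal P(\epsilon_\mu,\epsilon_\pi)$ consist of the laws satisfying both assumptions with $\|h\|_{P,2}\le\epsilon_\mu$ and $\|g\|_{P,2}\le\epsilon_\pi$. These norms are equivalent to $\|\bar\mu-\mu_0\|_{P,2}$ and $\|\bar\pi_1-\pi_1\|_{P,2}$. The class $\mathcal P(\eta,\gamma)$ imposes only the uniform bounds. Write
$$\ell_n=\frac{\log\log n}{\log n},\qquad r_n(\epsilon_\mu,\epsilon_\pi)=n^{-1/2}+\min\{\epsilon_\mu\epsilon_\pi,\ell_n\}.$$
Positive constants $c,C$ may change from line to line. They do not depend on $n$, $\epsilon_\mu$, $\epsilon_\pi$ or the particular working models.

### 2.1 Confounding effect on higher moments

For $B\subset[0,1]^d$, let
$$\hat M_{rj}=\frac1n\sum_{i=1}^n\frac{1(Z_i\in B,R_i=r)\,(Y_i)_j}{\bar\pi_r(Z_i)\,\bar\mu(Z_i)^j}.$$
Put $\omega=\pi_0/\bar\pi_0\in[e^{-\gamma},e^\gamma]$. Since $\pi_1/\bar\pi_1=\omega e^g$, Assumption 2 gives
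$$E\hat M_{rj}=E\{1_B\,\omega\, e^{rg}(e^hD^r)^j\}.\tag{1}$$
The treatment effect is raised to the power $j$, while the propensity error enters only once.

### 2.2 Training

#### 2.2.1 Contrast Regression and Factorial Moments

Let $p_\beta(z)=\bar\pi_1e^{\beta^\top\tilde z}/(\bar\pi_0+\bar\pi_1e^{\beta^\top\tilde z})$. The estimating function of Yadlowsky et al. can be written as
$$S_n(\beta)=\frac1n\sum_{i=1}^n\tilde Z_i\left[Y_i\{R_i-p_\beta(Z_i)\}-\bar\mu(Z_i)p_\beta(Z_i)\frac{R_i-\bar\pi_1(Z_i)}{\bar\pi_1(Z_i)}\right].$$
Let $\hat\delta_{\rm cr}$ minimize $\|S_n\|$ over $\Omega$.

For a second estimator, divide $[0,1]^d$ into cubes of side $1/\lceil\log^2n\rceil$ and take $k=\lfloor1/(2\ell_n)\rfloor$. On each cube $B$, estimate $\log D$ by
$$\check t=k^{-1}\log(\hat M_{1k}/\hat M_{0k}).$$
Clip this value to the range allowed by $\Omega$, and use zero if it is undefined. Let $\hat\delta_{\rm fm}\in\Omega$ give the best uniform approximation $\hat\delta_{\rm fm}^\top\tilde z$ to the resulting step function.

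**Theorem 1.** *Fix $\eta,\gamma>0$. For all large $n$, uniformly in $\epsilon_\mu$ and $\epsilon_\pi$,*
$$c\,r_n(\epsilon_\mu,\epsilon_\pi)\le\inf_{\hat\delta}\sup_{\mathcal P(\epsilon_\mu,\epsilon_\pi)}E\|\hat\delta-\delta\|\le C\,r_n(\epsilon_\mu,\epsilon_\pi).$$
*The rate is attained by $\hat\delta_{\rm cr}$ when $\epsilon_\mu\epsilon_\pi\le\ell_n$, and by $\hat\delta_{\rm fm}$ otherwise. The same holds if the class is enlarged to include negative binomial counts whose unknown size parameter is common to all patients and is at least a fixed $s_0>0$.*

All proofs are in the Appendix. Root-$n$ estimation over this class is possible exactly when $\epsilon_\mu\epsilon_\pi=O(n^{-1/2})$. Without further information on the nuisance functions, the exponent $1/4$ therefore cannot be lowered for both models.

**Remark 1.** The lower bound also limits the detection of heterogeneity. Its proof shows that no test can uniformly distinguish $D\equiv1$ from $D(z)=\exp(\Delta z_1)$ when $\Delta=c\min\{\epsilon_\mu\epsilon_\pi,\ell_n\}$.

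#### 2.2.2 Polynomial Approach

A single moment gives the right rate. To obtain the best constant we combine moments. For a polynomial $q(x)=\sum_jq_jx^j$, estimate $\log D$ on $B$ by a root of
$$\hat\Psi(t)=\sum_jq_j\,(e^{-jt}\hat M_{1j}-\hat M_{0j}).$$
By (1), its mean is
$$\Psi(t)=E\big[1_B\,\omega\{e^gq(e^{h+\log D-t})-q(e^h)\}\big].\tag{2}$$
If $xq'(x)\ge\lambda|q(x)|$ on the relevant range, a shift of $\gamma/\lambda$ in $t$ outweighs every admissible propensity error. The task is to make $\lambda$ as large as possible for a given degree. The next two theorems show that no other procedure does better.

**Theorem 2.** *Fix $\eta,\gamma>0$ and let $\kappa=(2/\pi)\arcsin(\tanh\eta)$. Then*
$$\inf_{\hat D}\sup_{\mathcal P(\eta,\gamma)}E\sup_z|\log\hat D(z)-\log D(z)|=\{1+o(1)\}\,\kappa\gamma\ell_n .$$
*The estimator $\hat D$ need not be log-linear. The lower bound holds even if $D$ is known to be constant.*

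For example, suppose that all we know about the nuisance functions is $0<\mu_{\min}\le\mu_0\le\mu_{\max}$ and $\epsilon\le\pi_1\le1-\epsilon$. Taking $\bar\mu=\sqrt{\mu_{\min}\mu_{\max}}$ and $\bar\pi_1=1/2$ shows that the minimax risk is asymptotic to
$$\frac2\pi\,\log\Big(\frac{1-\epsilon}{\epsilon}\Big)\arcsin\Big(\frac{\mu_{\max}-\mu_{\min}}{\mu_{\max}+\mu_{\min}}\Big)\,\ell_n .$$

When the uniform errors shrink polynomially, only finitely many moments are useful. Let $\lambda_k$ be the largest $\lambda$ for which a nonzero polynomial of degree at most $k$ satisfies $q'\ge\lambda|q|$ on $[-1,1]$.

**Theorem 3.** *Let $\eta=n^{-a}$ and $\gamma=n^{-b}$ with $a,b>0$. Suppose that an odd integer $k\ge1$ satisfies*
$$ka+b<\tfrac12<(k+2)a+b .$$
*Over the laws in $\mathcal P(\eta,\gamma)$ with constant $D$, the minimax mean absolute error for $\log D$ is $\{1+o(1)\}\eta\gamma/\lambda_k$. Moreover, $\lambda_1=1$, $\lambda_3=3$, and $\lambda_k\ge k$ for odd $k$.*

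Thus the product of the uniform errors is the exact risk when $a+b<1/2<3a+b$. Just beyond the boundary $3a+b=1/2$, a cubic estimating equation divides it by three.

**Remark 2.** None of our upper bounds uses the fact that $h$ and $g$ are functions of $Z$. They remain valid if these errors also depend on unmeasured variables. This requires that the error bounds hold, that counts are Poisson given all variables, and that treatment multiplies each patient's rate by $D(Z)$.

### 2.3 Validation

The accuracy of the outcome model is rarely known. It can be checked with the overdispersion statistic (compare Dean and Lawless, 1989)
$$\hat V=\frac1n\sum_{i=1}^n(1-R_i)\big[\{Y_i-\bar\mu(Z_i)\}^2-Y_i\big],$$
whose mean is $E\{\pi_0(\mu_0-\bar\mu)^2\}$. For a sufficiently large constant $C_\alpha$, form two balls:

1. the ball around $\hat\delta_{\rm cr}$ of radius $C_\alpha\{n^{-1/2}+\epsilon_\pi(\hat V_++n^{-1/2})^{1/2}\}$;
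2. the ball around $\hat\delta_{\rm fm}$ of radius $C_\alpha\ell_n$.

Report the one with the smaller radius.

**Theorem 4.** *Fix $\eta,\gamma>0$ and $\alpha\in(0,1/4)$, and let $n$ be large.*

*(a) This set covers $\delta$ with probability at least $1-\alpha$ throughout $\mathcal P(\eta,\epsilon_\pi)$. For every $\epsilon_\mu$, its expected diameter on $\mathcal P(\epsilon_\mu,\epsilon_\pi)$ is at most $C\,r_n(\epsilon_\mu+n^{-1/4},\epsilon_\pi)$.*

*(b) Every confidence set with that coverage has worst-case expected diameter at least $c\,r_n(\epsilon_\mu+n^{-1/4},\epsilon_\pi)$, even over the smaller class $\mathcal P(\epsilon_\mu,0)$.*

If we rely only on overlap and the outcome model happens to be correct, the optimal honest diameter is of order $n^{-1/4}$. Part (b) shows that an unexpectedly accurate propensity model gives no comparable gain.

## 3 Discussion

For Poisson counts, contrast regression is rate-optimal until the product of the nuisance errors reaches $\log\log n/\log n$. Beyond that point its rate can be improved, and neither working model needs to be correct for consistency.

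Theorem 2 describes a limit rather than a practical procedure. At the sample size of the multiple sclerosis study of Yadlowsky et al., $1/\ell_n$ is below four, and we have not studied finite-sample performance. Theorems 2–4 use the Poisson law. Their negative binomial counterparts and the boundary cases of Theorem 3 remain open.

## References

- Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Dean, C. and Lawless, J. (1989). Tests for detecting overdispersion in Poisson regression models. *J. Amer. Statist. Assoc.* 84.
- D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.
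- Gao, Z. and Hastie, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Howard, S. and Pimentel, S. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* 108.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
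- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Mhaskar, H. and Saff, E. (1985). Where does the sup norm of a weighted polynomial live? *Constr. Approx.* 1.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Robins, J. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statist. Sinica* 11.
- Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
- Yadlowsky, S., Pellegrini, F., Lionetto, F., Braune, S. and Tian, L. (2019). Estimation and validation of ratio-based conditional average treatment effects using observational data. arXiv:1912.06977.

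## Appendix A: Preliminary Lemmas

If $k\sim s/\ell_n$ for a fixed $s>0$, then $C^k=n^{o(1)}$, and both $k!$ and $k^k$ equal $n^{s+o(1)}$. We use this without further comment. The Poisson mass function $p_y(m)$ satisfies
$$\sum_y\frac{p_y(m+mA)\,p_y(m+mA')}{p_y(m)}=e^{mAA'}.\tag{3}$$

A *latent law* is specified by $\delta$ and a probability kernel $\xi_z$ on $[-\eta,\eta]\times[-\gamma,\gamma]$. Given $Z=z$, draw $(R,h,g)$ from the law proportional to $\bar\pi_r(z)e^{rg}\xi_z(dh,dg)$. Then draw $Y$ as Poisson with mean $\bar\mu(z)e^hD(z)^R$, and observe only $(Z,R,Y)$.

Given $(Z,h,g)$, the log odds of treatment are $\operatorname{logit}\bar\pi_1+g$. Given $Z=z$, the density of $(h,g)$ with respect to $\xi_z$ is at most $e^{2\gamma}$.

**Lemma 1.** *Suppose that a latent law has $Eh^2\le\epsilon_\mu^2/2$ or $\epsilon_\mu=\eta$, and has $Eg^2\le\epsilon_\pi^2/2$ or $\epsilon_\pi=\gamma$. Its $n$-sample law is a total variation limit of mixtures of $n$-sample laws from $\mathcal P(\epsilon_\mu,\epsilon_\pi)$ with the same $\delta$.*

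*Proof.* Write $(h,g)=\Phi(Z,U)$ with $U$ uniform and independent of $Z$. Partition the cube into $K$ sets of equal probability. On the $j$th set define $(h,g)(z)=\Phi(z,U_j)$, with independent uniforms $U_j$.

When the $Z_i$ fall in distinct sets, the resulting mixture agrees with the latent law. The other event has probability at most $n^2/K$. The squared norms of $h$ and $g$ have means $Eh^2$ and $Eg^2$ and variances $O(1/K)$. Condition on the norm constraints and let $K\to\infty$. ∎

We may therefore use latent laws in Le Cam's two-point bound: if two parameters are at distance $\Delta$ and their sample laws have total variation distance $\tau$, the minimax risk is at least $\Delta(1-\tau)/2$.

Two latent laws *match to order $k$* if they give the same values of $\int e^{rg}\{e^hD(z)^r\}^j\,d\xi_z$ for all $z$, $r\in\{0,1\}$ and $0\le j\le k$.

**Lemma 2.** *For fixed $\eta$ and $\gamma$, latent laws that match to order $k\ge1$ have $n$-sample total variation distance at most $nC^k/k!$.*

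*Proof.* The case $j=0$ shows that their normalizing constants agree. Expand
$$p_y(m)=\sum_{j\ge y}\frac{(-1)^{j-y}m^j}{y!\,(j-y)!}.$$
The terms with $j\le k$ cancel between the two laws. The absolute coefficients of $m^j$, summed over $y$, equal $2^j/j!$, and the means are bounded. One observation therefore contributes at most $C^k/k!$. ∎

**Lemma 3.** *For any $k$ and $\Delta>0$, at least one of the following holds.*

*(i) Two latent laws with $D\equiv e^{\Delta}$ and $D\equiv e^{-\Delta}$ match to order $k$. Their kernels $\xi^+,\xi^-$ do not depend on $z$ and have the same $h$-marginal.*

*(ii) A polynomial $q$ of degree at most $k$ satisfies, for both signs,*
$$q(e^{h+\Delta})>e^{\pm2\gamma}q(e^{h-\Delta})\qquad(|h|\le\eta).\tag{4}$$

*Proof.* Consider the compact convex hull of the vectors
$$\big(e^{g+j(h+\Delta)}-e^{g'+j(h-\Delta)}\big)_{j=0}^k,\qquad |h|\le\eta,\quad |g|,|g'|\le\gamma .$$
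If it contains zero, take a representing probability measure and let $\xi^+$ and $\xi^-$ be the laws of $(h,g)$ and $(h,g')$. Otherwise some linear functional is positive on the hull. Its coefficients define a polynomial satisfying (4). ∎

## Appendix B: Proof of Theorem 1

**Contrast regression.** Let $S=ES_n$. Direct calculation gives $S(\beta)=E[\tilde Z(\pi_1\mu_1-p_\beta A)]$, where
$$A=\pi_1\mu_1+\frac{\mu_0\pi_1\bar\pi_0}{\bar\pi_1}+\frac{(\bar\mu-\mu_0)(\pi_1-\bar\pi_1)}{\bar\pi_1}\ge c-C|hg|.$$
Hence $-S'(\beta)=E[\tilde Z\tilde Z^\top p_\beta(1-p_\beta)A]\succeq(c-CE|hg|)I$ on $\Omega$. Also,
$$S(\delta)=E\left[\tilde Z\,\frac{D(\pi_1-\bar\pi_1)(\mu_0-\bar\mu)}{\bar\pi_0+\bar\pi_1D}\right]=O(E|hg|).$$

Let $W_n=\sup_\Omega\|S_n-S\|$. Each derivative of a summand of $S_n$, of any fixed order, is bounded by $C(1+Y)$. Sobolev's inequality on a ball containing $\Omega$ gives $EW_n\le Cn^{-1/2}$.

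If $E|hg|$ is below a small constant, strong monotonicity gives
$$c\|\hat\delta_{\rm cr}-\delta\|\le\|S(\hat\delta_{\rm cr})-S(\delta)\|\le2\|S(\delta)\|+2W_n .$$
Otherwise we use the boundedness of $\Omega$. In both cases,
$$\|\hat\delta_{\rm cr}-\delta\|\le C(\|h\|_{P,2}\|g\|_{P,2}+W_n).\tag{5}$$

**Factorial moments.** A Poisson variable with mean $m$ satisfies $E(Y)_j^2=\sum_{i=0}^j\binom ji^2i!\,m^{2j-i}$. Thus
$$\operatorname{var}(\hat M_{rj})\le C^kk!/n\qquad(j\le k).\tag{6}$$
By (1), $E\hat M_{rk}\ge C^{-k}P(Z\in B)=n^{-o(1)}$, and there are $n^{o(1)}$ cubes. Chebyshev's inequality shows that, with probability at least $1-n^{-1/2+o(1)}$, every ratio $\hat M_{rk}/E\hat M_{rk}$ is within $1/k$ of one.

Again by (1), $k^{-1}\log(E\hat M_{1k}/E\hat M_{0k})$ is within $\gamma/k+O(\log^{-2}n)$ of $\log D$ on $B$. On the same event, therefore,
$$\sup_z|\check t-\log D(z)|\le3\gamma\ell_n .\tag{7}$$
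It follows that $E\|\hat\delta_{\rm fm}-\delta\|\le C\ell_n$.

A negative binomial count of size $s\ge s_0$ has its Poisson mean multiplied by an independent gamma variable $\Gamma$ with mean one. This multiplies (1), at $j=k$, by $E\Gamma^k$ in both arms. It multiplies the bound (6) by at most $E\Gamma^{2k}$. We may take $s_0\le1$, and then
$$\frac{E\Gamma^{2k}}{(E\Gamma^k)^2}=\prod_{i=0}^{k-1}\Big(1+\frac{k}{s+i}\Big)\le s_0^{-k}\binom{2k}{k}\le C^k .$$
So (7) still holds. The proof of (5) needs only bounded second moments.

**Lower bound.** Comparing $\delta=0$ with $\delta=(cn^{-1/2},0,\ldots,0)^\top$, with $h=g=0$, gives the term $n^{-1/2}$.

For the other term, assume $\epsilon_\mu\epsilon_\pi>0$ and put
$$k=\lceil2/\ell_n\rceil,\quad \sigma=c_1\epsilon_\mu,\quad \Delta=c_2\min\{\sigma\epsilon_\pi,1/k\},\quad \Lambda=\frac{\gamma}{2\Delta},$$
where $c_1\le1/16$ and $c_2$ are small constants.

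Let $f$ be the density of $\sigma T+L/\Lambda$. Here $T$ has density $\cos^2(\pi u/2)$ on $[-1,1]$, and $L$ is an independent standard Laplace variable. Then $\log f$ is $\Lambda$-Lipschitz and $\int h^2f(h)\,dh\le2\sigma^2$. Convolution contracts Hellinger distance, so
$$\int\big\{\sqrt{f(h+t)}-\sqrt{f(h)}\big\}^2dh\le\frac{\pi^2t^2}{4\sigma^2}.\tag{8}$$

Fix $v$ with $\sup_z|v^\top\tilde z|=1$, and write $t=\Delta v^\top\tilde z$. Shifting $f$ by $t$ in the treated arm would hide the effect $t$ exactly. We must truncate $f$ and repair the resulting discrepancy.

Let $J=[-\eta/2,\eta/2]$ and $J_0=[-\eta/8,\eta/8]$. The discrepancy is
$$s_t(h)=f(h+t)\{1_J(h+t)-1_J(h)\}.$$
It is supported in $[-\eta,\eta]$. Since $\sigma\le\eta/16$, the Laplace tail gives $\|s_t\|_1\le Ce^{-7\Lambda\eta/16}$.

Let $L_0,\ldots,L_k$ be the orthonormal Legendre polynomials on $\{e^h:h\in J_0\}$. They are bounded by $C^k$ on $[e^{-\eta},e^\eta]$. Define
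$$\zeta_t(h)=e^h1_{J_0}(h)\sum_{i=0}^kL_i(e^h)\int L_i(e^u)s_t(u)\,du .$$
Then $\int e^{jh}\zeta_t=\int e^{jh}s_t$ for $0\le j\le k$, and $\|\zeta_t\|_\infty\le C^k\|s_t\|_1$. On $J_0$ we have $f(h+t)\ge c\Lambda e^{-3\Lambda\eta/16}$. Because $\Lambda\ge\gamma k/(2c_2)$, a small $c_2$ ensures
$$\frac{|\zeta_t(h)|}{f(h+t)}\le C^k\Lambda^{-1}e^{-\Lambda\eta/4}\le\Delta.\tag{9}$$

In both hypotheses, let the $h$-marginal of $\xi_z$ have density proportional to $f1_J$; note that $\int_Jf\ge1/2$. The first hypothesis has $\delta=0$ and $g=0$. The second has
$$\delta=\Delta v,\qquad e^g=\frac{f(h+t)+\zeta_t(h)}{f(h)} .$$
They match to order $k$, because
$$\int_Je^{j(h+t)}\{f(h+t)+\zeta_t(h)\}\,dh=\int e^{j(h+t)}f(h+t)1_J(h+t)\,dh=\int_Je^{jh}f(h)\,dh .$$

By (9) and the Lipschitz property, $|g|\le\gamma/2+2\Delta\le\gamma$. On bounded sets, $x^2\le C(e^{x/2}-1)^2$. Hence (8) and (9) give
$$Eg^2\le C\Delta^2/\sigma^2\le Cc_2^2\epsilon_\pi^2,\qquad\text{while}\qquad Eh^2\le Cc_1^2\epsilon_\mu^2 .$$
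Lemma 1 applies for small $c_1$ and $c_2$. By Lemma 2, the total variation distance is at most $n^{-1+o(1)}$. The risk is therefore at least $c\Delta\ge c\min\{\epsilon_\mu\epsilon_\pi,\ell_n\}$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The extremal problem

Put $x_0=1/\cosh\eta$ and $\rho_0=\tanh\eta$. For $0<\rho<1$, define
$$I_\rho=\Big[\frac{x_0}{1+\rho},\frac{x_0}{1-\rho}\Big],\qquad \kappa_\rho=\frac2\pi\arcsin\rho,\qquad F_\rho(w)=\frac{2}{\pi w}\arcsin\frac{\rho w}{w-x_0},$$
using the principal branch. Then $I_{\rho_0}=[e^{-\eta},e^\eta]$ and $\kappa_{\rho_0}=\kappa$.

The function $F_\rho$ is analytic off $I_\rho$, with a removable singularity at zero. It is asymptotic to $\kappa_\rho/w$ at infinity and grows only logarithmically near $x_0$. Its boundary values from above on $I_\rho\setminus\{x_0\}$ are
$$\frac{\operatorname{sign}(x-x_0)}{x}-i\pi\nu_\rho(x),\qquad \nu_\rho(x)=\frac{2}{\pi^2x}\operatorname{arccosh}\frac{\rho x}{|x-x_0|}\ge0,$$
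and those from below are their conjugates. Cauchy's formula gives
$$F_\rho(w)=\int_{I_\rho}\frac{\nu_\rho(t)}{w-t}\,dt,\qquad \int_{I_\rho}\nu_\rho(t)\,dt=\kappa_\rho.\tag{10}$$
The real part of $\arcsin$ is bounded by $\pi/2$ and its imaginary part grows logarithmically. Consequently, on compact subsets of $x>0$,
$$|x\operatorname{Re}F_\rho(x+iy)|\le1+O\{y\log(1/y)\}\qquad(y\downarrow0).\tag{11}$$

**Lemma 4.** *For every $\varepsilon>0$ there is a polynomial $Q(x)=(x-x_0)^lP(x)$ of degree $N$, with $l$ odd, $l\le\varepsilon N$ and $P>0$ on $\mathbb R$, such that*
$$xQ'(x)\ge(1-\varepsilon)(N/\kappa)\,|Q(x)|$$
*on a neighborhood of $I_{\rho_0}$.*

*Proof.* Take $\rho_0<\rho_1<\rho$ and a small $\theta>0$. On $I_{\rho_1}$, the function $x\operatorname{Re}F_\rho(x+iy)$ converges to $\operatorname{sign}(x-x_0)$ as $y\downarrow0$, uniformly outside any neighborhood of $x_0$. Near $x_0$, we use (11) and $\theta x/|x-x_0|\ge3$. Thus, for some $y>0$,
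$$\operatorname{sign}(x-x_0)\,x\operatorname{Re}F_\rho(x+iy)+\frac{\theta x}{|x-x_0|}\ge1-\theta\qquad\text{on }I_{\rho_1}\setminus\{x_0\}.$$

Choose points $t_1,\ldots,t_m\in I_\rho$ whose empirical law converges weakly to $\nu_\rho/\kappa_\rho$ as $m\to\infty$. Set $P(x)=\prod_i\{(x-t_i)^2+y^2\}$. By (10),
$$\frac{\kappa_\rho}{2m}\frac{P'(x)}{P(x)}\longrightarrow\operatorname{Re}F_\rho(x+iy)$$
uniformly on $I_{\rho_1}$.

Let $l$ be the least odd integer that is at least $2m\theta/\kappa_\rho$. Since $Q$ has the sign of $x-x_0$, for large $m$ we obtain $xQ'\ge(1-2\theta)(2m/\kappa_\rho)|Q|$ on $I_{\rho_1}$. The degree is $N=2m+l$. Taking $\rho$ close to $\rho_0$, $\theta$ small and $m$ large proves the claim. ∎

**Lemma 5.** *If $I_\rho\subset[e^{-\eta+2\Delta},e^{\eta-2\Delta}]$ and $k\le\kappa_\rho\gamma/\Delta$, no polynomial of degree at most $k$ satisfies (4).*

*Proof.* Define
$$G(w)=\int_{I_\rho}\log\frac{|w-t|}{|x_0-t|}\,\nu_\rho(t)\,dt .$$
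This function is continuous, because $\nu_\rho\in L_2$, and harmonic off $I_\rho$. By (10), $\partial_xG(x+iy)=\operatorname{Re}F_\rho(x+iy)$. Integrating and letting $y\downarrow0$, which (11) justifies, gives $G(x)=|\log(x/x_0)|$ on $I_\rho$. At positive $x\notin I_\rho$ we have $|F_\rho(x)|<1/x$. Therefore
$$G(x)<|\log(x/x_0)|\qquad(x>0,\ x\notin I_\rho).\tag{12}$$

Suppose that $q$ satisfies (4), so that $q\ne0$. Put $\lambda=\gamma/\Delta$ and $H(x)=|q(x)|e^{-\lambda|\log(x/x_0)|}$. Let $H_*>0$ be the maximum of $H$ on $I_{\rho_0}$.

The function $\log|q|-\lambda G$ is subharmonic off $I_\rho$ and is at most $\log H_*$ on $I_\rho$. It is bounded above at infinity because $k\le\lambda\kappa_\rho$. The maximum principle and (12) give
$$H(x)<H_*\qquad(x>0,\ x\notin I_\rho).\tag{13}$$

Now start at a point $x$ with $H(x)=H_*$. If $q(x)>0$, multiply $x$ repeatedly by $e^{2\Delta}$ for as long as it stays in $I_{\rho_0}$. By (4), each step multiplies $q$ by at least $e^{2\gamma}=e^{2\lambda\Delta}$. The last point $x'$ lies to the right of $I_\rho$, and
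$$H(x')=q(x')(x'/x_0)^{-\lambda}\ge q(x)(x/x_0)^{-\lambda}\ge H_* .$$
This contradicts (13).

If $q(x)<0$, divide repeatedly by $e^{2\Delta}$ instead. By (4), each step keeps $q$ negative and multiplies $|q|$ by at least $e^{2\gamma}$. This contradicts (13) at a point to the left of $I_\rho$. ∎

### C.2 Lower bound

Fix $\rho<\rho_0$ and $\varepsilon>0$. Let $k=\lceil(1+\varepsilon)/\ell_n\rceil$ and $\Delta=\kappa_\rho\gamma/k$. For large $n$, Lemmas 3 and 5 give two latent laws with $\log D=\pm\Delta$ that match to order $k$.

By Lemma 2, their total variation distance is at most $n^{-\varepsilon+o(1)}$. By Lemma 1, the minimax risk is at least $\{1-o(1)\}\Delta$. Let $\rho\uparrow\rho_0$ and $\varepsilon\downarrow0$.

### C.3 Upper bound

Fix $\varepsilon\in(0,1/3)$ and take $Q$ from Lemma 4. Let $m$ be the largest odd integer with $k=mN\le(1-3\varepsilon)/\ell_n$. Put $q=Q^m$ and $\lambda=(1-\varepsilon)k/\kappa$.

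On each cube $B$ of Section 2.2.1, let $\log\hat D$ be a root of $\hat\Psi$ within $\ell_n^{1/2}$ of $\check t$, taking the smallest one. Use $\check t$ if there is no such root.

The function $\varphi(u)=q(e^u)$ satisfies $\varphi'\ge\lambda|\varphi|$ on a fixed neighborhood of $[-\eta,\eta]$. Both $e^{\lambda u}\varphi(u)$ and $e^{-\lambda u}\varphi(u)$ are therefore nondecreasing there. It follows that
$$e^g\varphi(h-\gamma/\lambda)\le\varphi(h)\le e^g\varphi(h+\gamma/\lambda)\qquad(|h|\le\eta,\ |g|\le\gamma).\tag{14}$$

We also have $|\varphi(u)|\ge C^{-k}|u-\log x_0|^{lm}$ and $lm\le\varepsilon k$. At least half of any interval lies at a distance of at least a quarter of its length from $\log x_0$. Hence, over any interval of length $\varepsilon\gamma/\lambda$ in this neighborhood, $\varphi$ increases by at least $\lambda\int|\varphi|\ge C^{-k}k^{-\varepsilon k}$.

Work on the event (7), and let $t$ lie in the search window. If $\log D-t\ge(1+\varepsilon)\gamma/\lambda$ throughout $B$, then (2) and (14) give
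$$\Psi(t)\ge C^{-k}k^{-\varepsilon k}P(Z\in B).\tag{15}$$
If $\log D-t\le-(1+\varepsilon)\gamma/\lambda$ throughout $B$, the same lower bound holds for $-\Psi(t)$.

Since $\sum_j|q_j|\le C^k$, (6) gives $E\sup_t|\hat\Psi(t)-\Psi(t)|\le C^k(k!/n)^{1/2}$ over any fixed bounded interval. The ratio of this bound to the right side of (15) is at most
$$n^{(1-3\varepsilon)(1/2+\varepsilon)-1/2+o(1)}\le n^{-\varepsilon/2+o(1)} .$$

By Markov's inequality, outside an event of probability $O(n^{-c})$, $\hat\Psi$ has these same signs on every cube. Each window then contains a root, and every such root is within $(1+\varepsilon)\gamma/\lambda+O(\log^{-2}n)$ of $\log D$ on its cube. The loss is bounded on the exceptional event. The risk is thus at most
$$\left\{\frac{1+\varepsilon}{(1-\varepsilon)(1-3\varepsilon)}+o(1)\right\}\kappa\gamma\ell_n .$$
Let $\varepsilon\downarrow0$. ∎

## Appendix D: Proof of Theorem 3

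**The constants.** By compactness of normalized polynomials, $\lambda_k$ is finite and attained. If $q\ne0$ and $q'\ge\lambda|q|$ with $\lambda>0$, then $q$ is strictly increasing on $[-1,1]$. Its odd part is nonzero and satisfies the same inequality. Hence an extremal polynomial can be taken odd, and $\lambda_{k+1}=\lambda_k$ for odd $k$.

The polynomial $u^k$ gives $\lambda_k\ge k$, and oddness gives $\lambda_1=1$. For $q=Au^3+Bu$, we have $B=q'(0)\ge0$, so $q'(1)\le3q(1)$. Thus $\lambda_3=3$.

**Upper bound.** Fix $0<\lambda<\lambda_k$. Add a small positive multiple of $u$ to an odd extremal polynomial. This gives a polynomial $q_*$ with $q_*'>\lambda|q_*|$ on $[-1,1]$. The added term supplies strictness for $|u|<1/\lambda$, and the gap $\lambda_k-\lambda$ supplies it elsewhere.

Use $B=[0,1]^d$ and $q(x)=q_*\{(x-1)/\eta\}$. Take a root of $\hat\Psi$ within $C_1\eta\gamma$ of the intercept of $\hat\delta_{\rm cr}$, or that intercept if there is none. The constants in (5) are uniform for $\eta,\gamma\le1$, and $n^{-1/2}=o(\eta\gamma)$. For a large constant $C_1$, the window therefore contains $\log D\pm\eta\gamma/\lambda$ with probability tending to one.

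For $t=\log D-\tau\eta\gamma$ with $\tau$ bounded, the expression in braces in (2) equals
$$\gamma\{\tau q_*'(h/\eta)+(g/\gamma)q_*(h/\eta)+o(1)\},$$
uniformly in $h$ and $g$. It is at least $c\gamma$ when $\tau\ge1/\lambda$, and at most $-c\gamma$ when $\tau\le-1/\lambda$.

By (6), the uniform sampling error of $\hat\Psi$ is $O_P(\eta^{-k}n^{-1/2})=o_P(\gamma)$. The estimation error is thus at most $\eta\gamma/\lambda$ with probability tending to one, uniformly over the class. It is always at most $C(\eta\gamma+W_n)$, so the exceptional event contributes $o(\eta\gamma)$ to the risk. Let $\lambda\uparrow\lambda_k$.

**Lower bound.** Fix $\lambda>\lambda_k$ and put $\Delta=\eta\gamma/\lambda$. Suppose that (4) has a solution of degree at most $k+1$ for infinitely many $n$. Write it as $q_n\{(x-1)/\eta\}$, normalize its coefficients, and pass to a nonzero limit $q_*$.

Set $h=\eta u$ in (4), subtract $q(e^{h-\Delta})$ from both sides, and divide by $2\gamma$. In the limit, $q_*'(u)/\lambda\ge|q_*(u)|$ on $[-1,1]$. This contradicts $\lambda>\lambda_{k+1}$. Lemma 3 therefore gives laws that match to order $k+1$ for all large $n$.

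Their control arms are identical. In the treated arm, write the Poisson mean as $m(1+A_\pm)$, where
$$m=\bar\mu(z)e^{-2\eta},\qquad A_\pm=e^{2\eta+h\pm\Delta}-1\in[0,4\eta].$$
Let $d_j=\int e^gA_+^j\,d\xi^+-\int e^gA_-^j\,d\xi^-$. Matching gives $d_j=0$ for $j\le k+1$. The $h$-marginals agree, $|e^g-1|\le2\gamma$, and $|A_+-A_-|\le C\eta\gamma$. Hence $|d_j|\le\gamma(C\eta)^j$ for $j\ge1$.

Since $A_\pm\ge0$, both treated-arm mass functions are at least $c\,p_y(m)$. By (3), the one-observation divergence satisfies
$$\chi^2\le C\sum_{j\ge k+2}\frac{C^jd_j^2}{j!}\le C\gamma^2\eta^{2k+4}=o(1/n).$$
The risk is at least $\{1-o(1)\}\Delta$ by Lemma 1. Let $\lambda\downarrow\lambda_k$. ∎

## Appendix E: Proof of Theorem 4

**(a)** We have $c\|h\|_{P,2}^2\le E\hat V\le C\|h\|_{P,2}^2$ and $\operatorname{var}(\hat V)\le C/n$. By Markov's inequality and Appendix B, for large enough $C$ each of the following holds with probability at least $1-\alpha/3$:
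$$\|h\|_{P,2}^2\le C(\hat V_++n^{-1/2}),\qquad \|\hat\delta_{\rm cr}-\delta\|\le C(n^{-1/2}+\epsilon_\pi\|h\|_{P,2}),\qquad \|\hat\delta_{\rm fm}-\delta\|\le C\ell_n .$$
On their intersection, both balls contain $\delta$. Jensen's inequality gives $E(\hat V_++n^{-1/2})^{1/2}\le C(\epsilon_\mu+n^{-1/4})$, which proves the bound on the diameter.

**(b)** Suppose that one latent law satisfies Lemma 1 for $\mathcal P(\epsilon_\mu,0)$, another satisfies it for $\mathcal P(\eta,\epsilon_\pi)$, and their sample laws have total variation distance at most $1/4$. Under the first law, an honest set contains both parameters with probability at least $1-2\alpha-1/4\ge1/4$. Its expected diameter is then at least a quarter of their separation.

The two pairs in Appendix B are of this kind. Their separations are of order $n^{-1/2}$ and $\min\{\epsilon_\mu\epsilon_\pi,\ell_n\}$.

For a third pair, let the first law have $h=g=0$ and $D\equiv1$. Put $s=c_3n^{-1/4}$ and $u=c_3\epsilon_\pi$, with $c_3$ small. The second law has $D\equiv1/(1+su)$, and its kernel gives equal mass to
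$$(e^h,e^g)=(1+s,1+u)\qquad\text{and}\qquad(e^h,e^g)=(1-s,1-u).$$
Under both laws, $P(R=1\mid Z)=\bar\pi_1$. Under the second, the Poisson mean in either arm is $\bar\mu(1+A)$, where $E(A\mid Z,R)=0$ and $|A|\le Cs$.

By (3), the one-observation $\chi^2$ divergence is at most $Cs^4=Cc_3^4/n$. For small $c_3$, the total variation distance is at most $1/4$ and Lemma 1 applies. The separation is $\log(1+su)\ge c\,\epsilon_\pi n^{-1/4}$.

The largest of the three separations is at least $c\,r_n(\epsilon_\mu+n^{-1/4},\epsilon_\pi)$. ∎
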